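# Cost-Optimal Hypothesis Selection under Independent Priors: Constant-Factor Approximation with Any Fixed Slack, ETH-Hardness without It

Claude

*Autonomous unpublished manuscript*

## Abstract

Fong (1995) observed that the cheapest way to select a probably approximately optimal (PAO) hypothesis depends on the problem domain, and asked whether the best sampling strategy can be found mechanically. We study this question when a domain is a known prior under which the hypotheses are independent, and both cost and error are averaged over that prior. The noise is arbitrary, and test costs may depend on past results.

Suppose some strategy finds an $\epsilon$-optimal hypothesis with error probability $\delta$ at expected cost $Z$. Given these numbers and any integer $d\ge1$, our algorithm has expected cost $O(dZ)$. It attains either tolerance $(1+1/d)\epsilon$ with error $O(\delta)$, or tolerance exactly $\epsilon$ with error $O(\delta^{1-1/d})$. The constants are absolute, and the algorithm runs in expected polynomial time on explicitly listed domains.

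Some such slack is necessary. Under the randomized Exponential Time Hypothesis (ETH), no polynomial-time algorithm always attains tolerance $\epsilon$, error $O(\delta)$ and cost $O(Z)$. We also show that no index strategy, and hence no tuning of Fong's $\gamma$-IE family, matches our first guarantee.

## 1 Introduction

A learner that chooses among problem solvers, policies or treatments must pay for the experiments on which its choice rests. The price may vary widely between hypotheses. In speed-up learning, for instance, testing a slow solver is expensive precisely because it is slow.

Fong (1995) studied how to keep this cost low. His $\gamma$-IE strategy samples the hypothesis that maximizes its estimated utility plus $\gamma$ times the radius of its confidence interval. He proved the same worst-case sample bound for every $\gamma\ge1$, and found experimentally that the cheapest $\gamma$ changes from one problem to another. He left open whether a machine can work out the best strategy for a given problem.

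We take up this question with all adaptive strategies as competitors. We model knowledge of the domain by independent priors on the hypotheses. Dynamic programming then gives the best strategy in principle, but its state space is exponential in the number $k$ of hypotheses. Constant-factor approximations of the cost are known when one test reveals a mean exactly and no error is allowed (Al-Thani & Nagarajan 2025). With repeated noisy tests and a positive error probability, the answer turns out to have two sides.

On the positive side, any fixed relative concession in either $\epsilon$ or $\ln(1/\delta)$ suffices to come within constant factors of the best cost and error (theorem 6). The factors do not depend on $k$, the priors, the noise or the costs. The algorithm alternates exploration and exploitation, and it plans ahead for only one hypothesis at a time.

On the negative side, without a concession the problem encodes the search for a dense subgraph. Under randomized ETH, it cannot be approximated in polynomial time even within $k^{1/(\log\log k)^{c}}$, for some constant $c$ (theorem 9). This happens although the hypotheses are independent and each can be tested at most once. The hard instances have $\ln(1/\delta)$ polynomial in $k$.

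Our error guarantees are averages over the domain, whereas Fong's hold for all utility distributions with given ranges. Our constants are in the thousands, and we have not optimized them.

## 2 The Hypothesis Selection Problem in a Known Domain

There are $k\ge2$ hypotheses $H_1,\dots,H_k$. A *domain* specifies, for each $i$, the joint law of a real mean utility $\mu_i$ and a sequence of real observations. These $k$ random objects are independent. In the usual example, a utility distribution is drawn from a prior and the observations are independent samples from it. We do not require this form.

A test of $H_i$ reveals its next observation. The observations revealed so far form its *history* $h$, and the $k$ histories form the *state*. The next test costs $c_i(h)\in[c_{\min},\infty]$, where $c_{\min}>0$ and an infinite cost means that no test remains. A random cost, such as negative utility, is covered by letting $c_i(h)$ be its conditional expectation.

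A *strategy* chooses tests adaptively, possibly at random, and eventually returns a hypothesis $H_J$. It *achieves* $(\epsilon,\delta,Z)$ if its expected cost is at most $Z$ and
$$\Pr\big(\mu_J<\max_i\mu_i-\epsilon\big)\le\delta .$$
We assume $\epsilon\ge0$, $0<\delta<1$ and $Z>0$. A distribution-free PAO algorithm meets the error requirement in every domain to which it applies, so all such algorithms are among our competitors.

A domain is *explicit* if each hypothesis is given by a finite tree of histories, listing rational transition probabilities, costs and finitely supported posteriors of its mean. Only claims about running time need this restriction.

We imagine all observations drawn in advance, so that two strategies can run on the same data. We use two standard consequences of independence.

* **(I1)** Given everything a strategy has seen, the hypotheses remain independent, and each has the posterior determined by its own history.
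* **(I2)** Once its coins and the data of the other hypotheses are fixed, a strategy acts on $H_i$ as a stopping rule.

## 3 An Algorithm for Low-Cost Selection

### 3.1 The Skeleton

The algorithm receives $\epsilon,\delta,Z$ and an integer $d\ge1$. It has two versions, with the following parameters.

* **Version A:** $\epsilon'=(1+1/d)\epsilon$ and $K=1$.
* **Version B:** $\epsilon'=\epsilon$ and $K=2^{\lceil \log_2(1/\delta)/d\rceil}$. Thus $K\ge2$ and $\delta^{-1/d}\le K\le2\delta^{-1/d}$.

Fix a state. A *half-line* is a set $(y,\infty)$ or $[y,\infty)$. For a half-line $A$, let $p_j(A)$ be the posterior probability that $\mu_j\in A$, and put
$$S(A)=\sum_j p_j(A),\qquad S_i(A)=\sum_{j\ne i}p_j(A).$$
We write $p_j(y)$ and $S_i(y)$ when $A=(y,\infty)$, and set $q_i(y)=\min\{1,S_i(y)\}$.

For any history $h$ extending the current history of $H_i$, define the *score*
$$z_i(h)=\mathbb E\,[\,q_i(\mu_i+\epsilon')\mid h\,]\in[0,1].$$
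The score bounds the error of returning $H_i$ after seeing $h$, if nothing more is learned about its rivals.

The function $\min_iS_i(y)$ is nonincreasing and right-continuous, with limits $k-1$ and $0$. Let $\theta$ be the least $y$ at which it is at most $1/16$. Choose an *incumbent* $H_g$ attaining the minimum there. Then
$$S_g(\theta)\le\tfrac1{16},\qquad S_i([\theta,\infty))\ge\tfrac1{16}\quad\text{for all } i. \tag{1}$$

Figure 1 gives the algorithm. To complete it we must answer three questions. (1) Which rivals should be tested, so that a competitor is unlikely to have a much smaller error than the scores indicate? (2) How do we find a score as low as a competitor's? (3) Why is the stopping rule safe?

```
Algorithm Select(ε, δ, Z, d):
  for n := 0, 1, 2, ...
    B := 2^n · 14dZ;   b := 2^n · 68Kδ;
    Explore(B);
    freeze θ, g and the score functions at the current state;
    Exploit(B), obtaining a winner H_I with score Y_I;
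    draw U uniformly from (0,1);
    if U · Y_I ≤ b then return H_I;
```

Figure 1: The Selection Algorithm

We write $B_n,b_n$ for the values in phase $n$. Scores are at most 1, so there are at most $1+\log_2(1/\delta)$ phases.

### 3.2 The Exploration Strategy and its Cost

We first summarize the rivals by a few half-lines. This is the only step that needs slack.

**Proposition 1** *In every state there is a family $\mathcal A$ of at most $2d$ half-lines with the following property. For every $i$ and every $x\le\theta$ with $q_i(x+\epsilon')>\delta$, some $A\in\mathcal A$ satisfies*
$$A\subseteq(x+\epsilon,\infty)\quad\text{and}\quad S_i(A)\ge\frac{q_i(x+\epsilon')}{16K}.$$

**Proof:** In version A, take $[\theta,\infty)$ and the half-lines $(\theta+l\epsilon/d,\infty)$ for $l=1,\dots,d$. If $x+\epsilon<\theta$, the first works by (1). Otherwise $\theta\le x+\epsilon\le\theta+\epsilon$, so $[x+\epsilon,x+\epsilon']$ contains one of the points $\theta+l\epsilon/d$. The corresponding half-line works.

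In version B, define two half-lines for each $l=1,\dots,d$. Let $A_l$ be the smallest half-line with $S(A_l)\ge K^{-l}$, and let $t_l$ maximize $p_j(A_l)$ over $j$. Let $A_l'$ be the smallest half-line with $S_{t_l}(A_l')\ge K^{-l}$. Both exist, by continuity of finite measures from above.

Given $q=q_i(x+\epsilon)>\delta\ge K^{-d}$, choose $l$ with $q/K\le K^{-l}\le q$. If $i\ne t_l$, then $A_l\subseteq(x+\epsilon,\infty)$ by minimality, and $S_i(A_l)\ge S(A_l)/2\ge q/(2K)$. If $i=t_l$, then $A_l'\subseteq(x+\epsilon,\infty)$ and $S_i(A_l')\ge q/K$. □

We now assign weights to hypotheses, reading $0/0$ as $0$. For $A\in\mathcal A$, let $t$ maximize $p_j(A)$ and put
$$w^A_t=1,\qquad w^A_j=p_j(A)/S_t(A)\quad(j\ne t).$$
For the incumbent, let $X=\mu_g+\epsilon'$ under its current posterior, and put
$$w^*_g=1,\qquad w^*_j=\frac{\mathbb E\,[\,q_g(X)\,p_j(X)/S_g(X)\,]}{\mathbb E\,q_g(X)}\quad(j\ne g).$$
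Let $w=w^*+\sum_{A\in\mathcal A}w^A$, and write $w(T)=\sum_{j\in T}w_j$. Each summand has total weight at most 2, so $w$ has total weight at most $4d+2\le6d$.

The next result says that learning about a set of small weight cannot bring the error far below the score.

**Proposition 2** *Let $w(T)\le1/2$, and let $h$ extend the current history of $H_i$. Suppose either that $\Pr(\mu_i\le\theta\mid h)\ge1/2$, or that $i=g$ and $h$ is its current history. Draw $\mu_i$ from its posterior given $h$, and the other means independently from their current posteriors. Then*
$$\Pr\big(\mu_j>\mu_i+\epsilon\text{ for some }j\notin T\cup\{i\}\big)\ \ge\ \frac{z_i(h)-2\delta}{66K}.$$

**Proof:** Independent events whose probabilities sum to at least $u$ have a union of probability at least $1-e^{-u}\ge u/(1+u)$.

Consider the first case. For $A\in\mathcal A$ with maximizer $t$, the bound $w^A(T)\le1/2$ gives $t\notin T$ and
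$$\sum_{j\in T}p_j(A)\le S_t(A)/2\le S_i(A)/2 .$$
So the hypotheses outside $T\cup\{i\}$ carry at least half of $S_i(A)$. Condition on $\mu_i=x\le\theta$, and let $q=q_i(x+\epsilon')$. If $q>\delta$, proposition 1 lets us take $u=q/(32K)\le1/32$, so the event has probability at least $q/(33K)$. Its unconditional probability is therefore at least
$$\frac{\mathbb E[\,q_i(\mu_i+\epsilon')\,;\ \mu_i\le\theta\mid h\,]-\delta}{33K}.$$
The expectation is at least $z_i(h)/2$, because $q_i$ is nonincreasing and $\Pr(\mu_i\le\theta\mid h)\ge1/2$.

In the second case, let $f(y)$ be the fraction of $S_g(y)$ contributed by $T$. Given $X$, we may take $u=(1-f(X))q_g(X)\le1$. Since $w^*(T)\le1/2$, we have $\mathbb E[f(X)q_g(X)]\le z_g(h)/2$. The probability is thus at least $\mathbb E[u]/2\ge z_g(h)/4$. □

> **Exploration Strategy:** *Repeatedly choose an action at random. Testing $H_j$ has weight $w_j/c_j$, where $c_j$ is its current cost. Ending the exploration has weight $6d/B$. Recompute $w$ after every test.*

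Let $\pi$ be any competing strategy of finite expected cost, run on the same data with independent coins. Write $C_\pi$ for its total cost. At any moment of Select, let $T$ be the set of hypotheses of which $\pi$ uses more observations than Select has yet seen. Let $W_n$ be the value of $w(T)$ when exploration ends in phase $n$, with $W_n=0$ if that phase is not reached.

**Proposition 3** *From any state, Explore$(B)$ has expected cost at most $B$. Moreover,*
$$\sum_nB_n\,\mathbb E W_n\le6d\;\mathbb E C_\pi .$$

**Proof:** Let $N$ be the sum of the action weights at some step. The step ends the exploration with probability $6d/(BN)$. This is bounded away from zero, so exploration ends almost surely. The expected cost of the step is at most $6d/N$, which is $B$ times its probability of ending. Summing over steps proves the first claim.

Call a test *shared* if $\pi$ also pays for that observation. Condition on all the data, the coins of $\pi$ and the past of Select. The step's expected shared cost is then $w(T)/N$. This equals $B\,w(T)/(6d)$ times its probability of ending. Hence the expected shared cost of exploration in phase $n$ is $B_n\mathbb EW_n/(6d)$. No observation is bought twice, so the shared costs total at most $C_\pi$. □

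### 3.3 The Exploitation Strategy and its Cost

In this subsection we condition on the state in which exploration ended. The score functions are frozen at that state.

For $i\ne g$, follow the observations of $H_i$ until one more test would bring the additional cost spent on $H_i$ above $B$. Call the resulting history *terminal*, and denote it by $\hat h_i$. For the incumbent, declare the current history terminal. Put $Y_i=z_i(\hat h_i)$. We want to find a small $Y_i$ without paying for all $k$ terminal histories.

For each hypothesis and each $r\in[0,1]$, define by backward induction
$$V_r(h)=\begin{cases}16B\cdot\mathbf 1\{z_i(h)\le r\}&h\text{ terminal},\\[2pt] -c_i(h)+\mathbb E[\max\{0,V_r(h')\}\mid h]&\text{otherwise,}\end{cases}$$
where $h'$ is $h$ with one more observation. The depth is at most $B/c_{\min}$. At a nonterminal history, $V_r$ is the best expected profit of a stopping rule that tests at least once and earns $16B$ for a terminal score of at most $r$.

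The *index* of a terminal history is its score. The index of a nonterminal history is the least $r$ with $V_r(h)\ge0$. It exists because $V_r(h)$ is nondecreasing and right-continuous in $r$, and $V_1(h)\ge15B$.

> **Exploitation Strategy:** *Take the hypothesis with the smallest current index $r$, breaking ties by number. Test it while its history is nonterminal and has index at most $r$. If it is then terminal with score at most $r$, it wins. Otherwise repeat.*

Each repetition, which we call a *run*, either produces a winner or makes a test. The procedure therefore ends. Let $\kappa_i$ be the largest index on the path of $H_i$ from its current history to $\hat h_i$, inclusive. It is a function of $\hat h_i$, and $\kappa_i\ge Y_i$.

**Proposition 4**

*(a) The winner $I$ minimizes $\kappa_i$, with ties broken by number.*

*(b) The expected cost of Exploit$(B)$ is at most $16B$.*

*(c) Every stopping rule for $H_i$ that does not pass $\hat h_i$ satisfies*
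$$16B\cdot\Pr(\text{it reaches }\hat h_i\text{ and }Y_i<\kappa_i)\le\mathbb E[\text{its cost}].$$

**Proof:** Call a history on the path a *record* if its index exceeds all earlier indices on that path. The first history counts as a record.

(a) Every run starts at a record, so the winning run has $r=\kappa_I$. When that run starts, $H_I$ comes first in the order of current indices. Every other $\kappa_j$ is at least the current index of $H_j$.

(b) A run from a nonterminal history $h$ of index $r$ continues at exactly those nonterminal histories where $V_r\ge0$. Hence
$$16B\Pr(\text{the run wins})-\mathbb E[\text{cost of the run}]=V_r(h)\ge0 .$$
A run from a terminal history is free. Now sum over runs, exactly one of which wins.

(c) Cut the path into segments at its records. If $Y_i<\kappa_i$, then the last record $h$ is nonterminal and $Y_i$ is below its index.

Consider any segment that starts at a nonterminal record $h$, and halt the given rule at the next record. For every $r$ below the index of $h$ we have $V_r(h)<0$. So, given $h$, the expected cost in this segment is at least $16B$ times the probability of reaching within it a terminal score of at most $r$. Let $r$ increase to the index of $h$, and sum over segments. □

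The search reveals information about the winner's rivals, so the frozen score need not bound the winner's posterior error. It does so on average, up to a factor of two.

**Proposition 5** *The probability that the phase returns a hypothesis that is not $\epsilon'$-optimal is at most $2b$.*

**Proof:** Order the hypotheses as in proposition 4(a). Fix $i$, condition on $\hat h_i$ and $\mu_i$, and let $y=\mu_i+\epsilon'$. For $j\ne i$, let $E_j$ be the event that $H_j$ comes after $H_i$. Let $R_i$ be the conditional probability that $H_i$ is first or second. It depends only on $\hat h_i$. By independence,
$$\Pr\Big(I=i,\ \max_{j\ne i}\mu_j>y\Big)\le\sum_{j\ne i}p_j(y)\Pr\Big(\bigcap_{l\ne i,j}E_l\Big)\le S_i(y)R_i .$$
The left side is also at most $R_i$, so it is at most $q_i(y)R_i$. Averaging over $\mu_i$ gives $Y_iR_i$.

A winner $H_i$ is returned with probability $\min\{1,b/Y_i\}$. The error probability is therefore at most $b\sum_i\mathbb ER_i=2b$. □

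### 3.4 Combining Exploration and Exploitation

**Theorem 6** *Suppose that, in a domain of independent hypotheses, some strategy achieves $(\epsilon,\delta,Z)$. Then for every integer $d\ge1$:*

* *version A of Select achieves $\big((1+1/d)\epsilon,\ 1400\,\delta,\ 2400\,dZ\big)$;*
* *version B of Select achieves $\big(\epsilon,\ 2800\,\delta^{1-1/d},\ 2400\,dZ\big)$.*

*On explicit domains, both run in expected time polynomial in $d$ and the length of the input.*

**Proof:** Let $a_n$ be the probability of reaching phase $n$, and let $\Phi=\sum_n2^na_n$. This is a finite sum. Propositions 3, 4(b) and 5 give
$$\mathbb E[\text{cost}]\le17B_0\Phi=238\,dZ\,\Phi,\qquad \Pr(\text{error at tolerance }\epsilon')\le2b_0\Phi=136\,K\delta\,\Phi. \tag{2}$$

Let $\pi$ be any strategy with finite expected cost $Z_\pi$. Write $H_J$ for its output and $\delta_\pi$ for its error probability at tolerance $\epsilon$. We will prove
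$$\Phi\le2+4\delta_\pi/\delta+4Z_\pi/Z. \tag{3}$$
Under the assumption of the theorem this gives $\Phi\le10$, and both guarantees follow from (2).

Run $\pi$ on the same data as Select. Call phase $n$ *good* if it is reached and the following hold, with all quantities defined at the end of its exploration:

1. $C_\pi\le B_n$;
2. $w(T)\le1/2$;
3. $J=g$ or $\Pr(\mu_J\le\theta\mid\hat h_J)\ge1/2$;
4. $Y_J=\kappa_J$.

*Phases that are not good.* Condition on what Select has seen when exploration ends. By Markov's inequality and (1), condition 3 fails with probability at most $\sum_{j\ne g}2p_j(\theta)\le1/8$.

For condition 4, consider the following continuation. Simulate $\pi$, reusing the stored observations, but halt before the additional cost exceeds $B_n$. If $\pi$ finishes, extend the history of $H_J$ to $\hat h_J$. This continuation costs at most $2B_n$, and it never passes $\hat h_i$ for $i\ne g$. Also $Y_g=\kappa_g$ always. Apply (I2) and proposition 4(c) to each $i\ne g$ and sum. The probability that condition 1 holds and condition 4 fails is at most $2B_n/(16B_n)=1/8$.

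Using Markov's inequality for condition 2, we obtain
$$\Pr(\text{phase $n$ is reached but not good})\le\frac{a_n}4+\Pr(C_\pi>B_n)+2\,\mathbb EW_n. \tag{4}$$

*Good phases.* In a good phase, proposition 4(a) gives $Y_I\le\kappa_I\le\kappa_J=Y_J$. So Select stops whenever $UY_J\le b_n$. Let $G_n$ be the event that phase $n$ is good and $Y_J>b_n$. A good phase can fail to stop only on $G_n$, so (4) gives
$$a_{n+1}\le\Pr(G_n)+\frac{a_n}4+\Pr(C_\pi>B_n)+2\,\mathbb EW_n. \tag{5}$$

We charge $G_n$ to the errors of $\pi$. Let $\mathcal G$ consist of what Select has seen at the end of exploration, the whole run of $\pi$, and $\hat h_J$. A strategy could collect exactly this information, so (I1) applies to it. The event $G_n$ is determined by $\mathcal G$.

On $G_n$, the history of $H_J$ in $\mathcal G$ is exactly $\hat h_J$. For $J\ne g$ this follows from condition 1. For $J=g$ it follows from condition 2, since $w_g\ge1$ forces $g\notin T$. Hypotheses outside $T\cup\{J\}$ still have the histories they had when exploration ended. Proposition 2 and the bound $Y_J>b_n\ge68\delta$ now give, on $G_n$,
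$$\Pr(\pi\text{ errs}\mid\mathcal G)\ge\frac{Y_J-2\delta}{66K}\ge\frac{Y_J}{68K}.$$
The variable $U$ is independent of $\mathcal G$ and of the means. Hence
$$\Pr(\pi\text{ errs and Select stops in phase }n)\ \ge\ \mathbb E\Big[\mathbf 1_{G_n}\,\frac{b_n}{Y_J}\cdot\frac{Y_J}{68K}\Big]=2^n\delta\Pr(G_n).$$
The events on the left are disjoint for different $n$. Therefore $\sum_n2^n\Pr(G_n)\le\delta_\pi/\delta$.

*Summation.* A geometric sum gives $\sum_n2^n\Pr(C_\pi>B_n)\le2Z_\pi/B_0$. Proposition 3 gives $\sum_n2^n\mathbb EW_n\le6dZ_\pi/B_0$. Multiplying (5) by $2^{n+1}$ and summing, we find
$$\Phi-1\le\frac{2\delta_\pi}\delta+\frac\Phi2+\frac{(4+24d)Z_\pi}{14dZ}.$$
The last term is at most $2Z_\pi/Z$, which proves (3).

*Running time.* In an explicit domain, $\theta$, the half-lines, the weights and the scores are computed by sorting and summing over the listed posteriors. Every index equals a terminal score, so one backward induction per terminal history finds all indices. The number of tests is at most the total size of the trees, and there are at most $1+\log_2(1/\delta)$ phases. All random choices have rational probabilities. □

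Taking $d=\lceil\log_2(1/\delta)\rceil$ in version B gives tolerance exactly $\epsilon$ and error $O(\delta)$, at cost $O(Z\log(2/\delta))$.

Theorem 6 needs an achievable target as input. None is needed if errors have a price instead.

**Corollary 7** *Let $L>0$, and let $R$ be the infimum over all strategies of $\mathbb E[\text{cost}]+L\Pr(\text{error at tolerance }\epsilon)$. For any $Z\in(0,L)$, however small, version A with $\delta=Z/L$ satisfies*
$$\mathbb E[\text{cost}]+L\Pr\big(\text{error at tolerance }(1+1/d)\epsilon\big)\le1500\,d\,(R+Z).$$

**Proof:** By (2), the left side is at most $374\,dZ\Phi$. By (3), $Z\Phi\le2Z+4R$. □

## 4 The Need for Slack

### 4.1 The Obstacle

The factor $d$ in theorem 6 counts the utility levels at which rivals are watched. Without slack, many nearby levels may matter separately. Each level can have its own candidate hypothesis, which becomes safe to return once the rivals threatening it are cleared.

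We will arrange that a candidate is cleared only by a coincidence between two tests. A cheap strategy must then find a few tests among which many coincidences are possible. This is a dense subgraph problem.

### 4.2 A Reduction from Densest Subgraph

Randomized ETH asserts that, for some $a>0$, no bounded-error randomized algorithm decides 3-SAT on $v$ variables in time $O(2^{av})$. The following result is proved by a reduction from 3-SAT. We state it in the form that this reduction gives for randomized algorithms.

**Proposition 8 (Manurangsi 2017)** *There is a constant $c>0$ for which the following holds, with $\beta=n^{-1/(\log\log n)^c}$. Under randomized ETH, no randomized polynomial-time algorithm, given a graph on $n$ vertices and $t\le n$, distinguishes these cases:*

* *(Yes) the graph has a clique of $t$ vertices;*
* *(No) every set of $t$ vertices spans at most $\beta\binom t2$ edges.*

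**Theorem 9** *Let $\rho=k^{1/(\log\log k)^{c+1}}$, and assume randomized ETH. No expected polynomial-time algorithm, given an explicit domain with sufficiently large $k$ and an achievable triple $(\epsilon,\delta,Z)$, always achieves*
$$\big((1+1/k)\epsilon,\ \rho\delta,\ \rho Z\big).$$
*This holds even if every test costs 1 and each hypothesis can be tested at most once.*

**Proof:** Take an instance of proposition 8 with $n$ large, $t\ge2$ and at least one edge. We may assume $\beta\binom t2\ge1$, since otherwise it cannot be a No instance. Put
$$\lambda=\lceil\ln n\rceil,\qquad Q=\Big\lfloor\tbinom t2/\lambda\Big\rfloor .$$
Then $Q\ge2$ and $Q\ge t^2/(8\lambda)$. List all pairs consisting of an edge and a *colour* in $\{1,\dots,Q\}$ as $(e_s,a_s)$, for $s=1,\dots,m$.

*The domain.* There are two kinds of hypotheses.

* Each vertex $u$ gives a *rival* with a uniformly random colour. Its only test reveals this colour. Given the colour, its mean equals $m+s$ with probability $n^{-s}$, for each $s$ such that $u\in e_s$ and $a_s$ differs from that colour. With the remaining probability, which is at least $1/2$, its mean is $-2m$.
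* Each $s$ gives a *candidate*, which cannot be tested. Its mean is $s-1$ with probability $n^{s-m-1}$, and $m$ otherwise.

Set $\Delta=n^{-m-1}$, and let
$$\epsilon=m,\qquad\delta=8\Delta/n,\qquad Z=t .$$
The description has polynomial length. Since $n\le k=n+m\le n^4$, we have $\rho\le\beta^{-1/3}$ for large $n$.

Both $\epsilon$ and $(1+1/k)\epsilon$ lie in $[m,m+1)$. At any tolerance in this interval, candidate $s$ is an error exactly when its mean is $s-1$ and some rival has mean at least $m+s$.

Say that $s$ is *matched* if both ends of $e_s$ have been tested and have colour $a_s$. Only the two ends of $e_s$ can have mean exactly $m+s$. We therefore have the following bounds on posterior error.

* Any candidate $s$ has error at most $n^{s-m-1}\cdot2\sum_{s'\ge s}n^{-s'}\le4\Delta$.
* A matched candidate has error at most $4\Delta/n$, because the term $s'=s$ disappears.
* An unmatched candidate has error at least $\Delta/2$. Indeed, some end of $e_s$ is untested or has another colour, so it has mean $m+s$ with probability at least $(1-1/Q)n^{-s}$.
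* A rival has error at least $1/2$, since all candidates have nonnegative means.

*Yes instances.* Test the $t$ vertices of a clique. Return a matched candidate if there is one, and any candidate otherwise. The $t$ colours are all distinct with probability at most $\exp(-\binom t2/Q)\le1/n$. The error is thus at most $4\Delta/n+4\Delta/n=\delta$, so $(\epsilon,\delta,Z)$ is achievable.

Suppose an algorithm as in the theorem exists, and let $N=\lfloor4\rho t\rfloor$. It makes more than $N$ tests with probability at most $1/4$. It stops without any match with probability at most $\rho\delta/(\Delta/2)=16\rho/n=o(1)$. So it finds a match within $N$ tests with probability at least $3/4-o(1)$.

*No instances.* By averaging over subsets of size $t$, every set of at most $N$ vertices spans at most $\beta\binom N2$ edges. However a new vertex is chosen, its colour is uniform. It creates a match with probability at most $1/Q$ times the number of its tested neighbours. Hence any strategy finds a match within $N$ tests with probability at most
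$$\frac{\beta N^2}{2Q}\le64\lambda\beta\rho^2\le64\lambda\beta^{1/3}=o(1).$$

To distinguish the cases, simulate the algorithm on random colours and report whether a match occurs within $N$ tests. Halting the simulation at ten times the algorithm's expected time bound loses at most $1/10$ on Yes instances. A constant number of repetitions then contradicts proposition 8. □

In these instances, both $d=k$ and $d=\lceil\log_2(1/\delta)\rceil$ are polynomial in $k$. So under randomized ETH, the cost factor $d$ in either part of theorem 6 cannot be replaced by any fixed power of $\log(2d)$ while keeping the stated running time.

The proof also applies to repeated independent samples of bounded utilities. Give a hypothesis of colour $a$ the label $v=a+1/2$, taking $a=1$ for candidates. Let each sample equal $v$ with probability $1-n^{-3}$, and $v+n^3(\mu-v)$ otherwise. Its mean is $\mu$. The exceptional value is never a label, and samples equal to $v$ reveal only the colour. Within $N$ tests an exceptional value appears with probability $o(1)$, so the rest of the argument is unchanged.

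## 5 Implication for the $\gamma$-IE Family

An *index strategy* gives each hypothesis a priority that depends only on its identity and its own history. It tests a hypothesis of highest priority, breaking ties in a fixed order. Every $\gamma$-IE strategy with such tie-breaking has this form.

One might hope to obtain the guarantee of version A by tuning $\gamma$ to the domain. This fails even if the whole priority function, the stopping rule and the final choice are tuned.

**Theorem 10** *For every even $m\ge2$ there is a domain of $m+1$ hypotheses, with unit costs and repeated independent samples of bounded utilities, such that the following holds for $\epsilon=1/3$ and $\delta=2m^{-m-2}$. Some strategy achieves $(\epsilon,\delta,4)$. Every index strategy of expected cost at most $m/16$ has error at least $m\delta/16$, even at tolerance $2\epsilon$.*

**Proof:** For $j=1,\dots,m$, the utility of $H_j$ is an unknown constant. It equals $j$ with probability $m^{-j}$, and $0$ otherwise.

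A further hypothesis $H_0$ has a type $\sigma$, uniform in $\{1,\dots,m\}$. Given $\sigma$, its mean is $\sigma-1$ with probability $m^{\sigma-m-1}$, and $m+1$ otherwise. Each of its samples equals $\sigma$ with probability $1-1/m$. Otherwise it takes the exceptional value $\sigma+m(\mu_0-\sigma)$, which lies outside $[1,m]$ and reveals both $\sigma$ and $\mu_0$.

Consider the strategy that tests $H_0$ once and then tests $H_\sigma$. If $\mu_\sigma=0$, it returns $H_0$. Otherwise it learns all the means and returns the best. The second case has probability at most $1/m$ and takes at most $2m$ further tests on average. So the expected cost is at most 4. Given $\sigma$, the error is at most $m^{\sigma-m-1}\sum_{j>\sigma}m^{-j}\le\delta$.

An index strategy makes its first tests of $H_1,\dots,H_m$ in a fixed order. With probability $1/2$, $H_\sigma$ lies in the second half of that order. Independently, with probability at least $1/2$, the first $m/2$ samples of $H_0$ include no exceptional value. The strategy makes more than $m/2$ tests with probability at most $1/8$.

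Thus, with probability at least $1/8$, it stops without testing $H_\sigma$ or seeing an exceptional value. Condition on $\sigma$ and on such a final state. Returning $H_0$ errs with probability at least $m^{\sigma-m-1}m^{-\sigma}=m^{-m-1}$. Returning any other hypothesis errs with probability at least $1/2$. The total error is at least $m^{-m-1}/8=m\delta/16$. □

In this example, what is learned about one hypothesis determines which other hypothesis deserves a test. The weights in section 3.2 carry such information between hypotheses, and a single tradeoff ratio cannot.

## 6 Related Work

Fong's family extends the interval estimation strategy of Kaelbling (1993). Gratch, Chien and DeJong (1994) also allocate samples by cost. Later distribution-free work found optimal worst-case sample bounds (Even-Dar, Mannor & Mansour 2006, Mannor & Tsitsiklis 2004). It also found optimal allocations as $\delta\to0$ (Garivier & Kaufmann 2016), including with costs (Kanarios, Zhang & Ying 2024). Aronow, Kallus and Lopatto (2026) and Yao, Zhao and Zhou (2026) characterize the instance-wise sample complexity of exact selection among Gaussian hypotheses. These results demand correctness on every instance, so their benchmark differs from ours.

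Selection with priors and sampling costs is a classical dynamic programming problem; see Chick and Frazier (2012). For error averaged over a prior, Jang, Komiyama and Yamazaki (2024) and Russo and Pacchiano (2026) study how the sample size of exact selection grows as $\delta\to0$. They treat parametric rewards, and their bounds depend on the prior and the number of hypotheses. Guha and Munagala (2013) approximate the expected value of the selected hypothesis under a budget. A constant fraction of that value does not bound the probability of error.

The closest work is that of Al-Thani and Nagarajan (2025). They obtain a 7.47-approximation for identifying an $\epsilon$-optimal hypothesis with certainty, when one test reveals its value. Our skeleton follows their plan of interleaving two rules under geometrically growing budgets. Theorem 6 allows repeated noisy tests and positive error. Theorem 9 shows that, under randomized ETH, a guarantee without slack like theirs cannot extend to this setting.

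Several of our tools have known ancestors. Charging tests to a competitor that must also make them is the witness argument of query minimization (Kahan 1991). Sampling rivals by posterior probability resembles top-two sampling (Russo 2020). Sellke and Valiant (2026) prove a competitive bound for Thompson sampling under a different objective, the number of suboptimal plays. The exploitation index is a quantile variant of the indices of Weitzman (1979) and Dumitriu, Tetali and Winkler (2003), and the running maximum $\kappa_i$ follows Weber (1992). Stopping with a probability proportional to cost over loss is an idea from Ma and Tzamos (2023). The hardness of densest subgraph is due to Manurangsi (2017); our part is the reduction to hypothesis selection.

Three questions remain open. (1) What is the best dependence on $d$ in polynomial time? (2) Can the factor multiplying $\delta$ in version A be brought close to 1? (3) Can a comparable cost guarantee be combined with distribution-free correctness, when the competitors must also be distribution-free?

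## 7 Conclusion

We examined whether a nearly cheapest selection strategy can be derived mechanically from independent priors, with cost and error averaged over those priors. There are three main findings.

1. It can, up to constant factors in cost and error, once any fixed relative slack is allowed in $\epsilon$ or in $\ln(1/\delta)$.
2. Without slack it cannot be done in polynomial time, unless randomized ETH fails.
3. No index strategy, including $\gamma$-IE with any $\gamma$, comes within constant factors of the best cost and error in all domains, even at twice the tolerance.

## References

Al-Thani, H. & Nagarajan, V. (2025). Identifying Approximate Minimizers under Stochastic Uncertainty. arXiv:2504.17019.

Aronow, P. M., Kallus, N., & Lopatto, P. (2026). A Positive Resolution of the Gap-Entropy Conjecture. arXiv:2609.10529.

Chick, S. E. & Frazier, P. (2012). Sequential Sampling with Economics of Selection Procedures. *Management Science*, 58(3).

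Dumitriu, I., Tetali, P., & Winkler, P. (2003). On Playing Golf with Two Balls. *SIAM Journal on Discrete Mathematics*, 16(4).

Even-Dar, E., Mannor, S., & Mansour, Y. (2006). Action Elimination and Stopping Conditions for the Multi-Armed Bandit and Reinforcement Learning Problems. *Journal of Machine Learning Research*, 7.

Fong, P. W. L. (1995). A Quantitative Study of Hypothesis Selection. In *ICML-95*.

Garivier, A. & Kaufmann, E. (2016). Optimal Best Arm Identification with Fixed Confidence. In *COLT-16*.

Gratch, J., Chien, S., & DeJong, G. (1994). Improving Learning Performance Through Rational Resource Allocation. In *AAAI-94*.

Guha, S. & Munagala, K. (2013). Approximation Algorithms for Bayesian Multi-Armed Bandit Problems. arXiv:1306.3525.

Jang, K., Komiyama, J., & Yamazaki, K. (2024). Fixed Confidence Best Arm Identification in the Bayesian Setting. In *NeurIPS-24*.

Kaelbling, L. P. (1993). *Learning in Embedded Systems.* MIT Press.

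Kahan, S. (1991). A Model for Data in Motion. In *STOC-91*.

Kanarios, K., Zhang, Q., & Ying, L. (2024). Cost Aware Best Arm Identification. In *Reinforcement Learning Conference*.

Ma, M. & Tzamos, C. (2023). Buying Information for Stochastic Optimization. In *ICML-23*.

Mannor, S. & Tsitsiklis, J. N. (2004). The Sample Complexity of Exploration in the Multi-Armed Bandit Problem. *Journal of Machine Learning Research*, 5.

Manurangsi, P. (2017). Almost-Polynomial Ratio ETH-Hardness of Approximating Densest k-Subgraph. In *STOC-17*.

Russo, A. & Pacchiano, A. (2026). The Shape of Sample Complexity in Bayesian Best-Arm Identification. arXiv:2612.24843.

Russo, D. (2020). Simple Bayesian Algorithms for Best-Arm Identification. *Operations Research*, 68(6).

Sellke, M. & Valiant, G. (2026). Thompson Sampling Is 2-Competitive for Mistakes. arXiv:2607.12389.

Weber, R. (1992). On the Gittins Index for Multiarmed Bandits. *Annals of Applied Probability*, 2(4).

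Weitzman, M. L. (1979). Optimal Search for the Best Alternative. *Econometrica*, 47(3).

Yao, J., Zhao, J., & Zhou, X. (2026). Gap Entropy and Almost Instance-Wise Optimal Best-Arm Identification. arXiv:2609.13703.
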